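\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{Id}

\title{A Maximum Principle for the Gaussian\\ Maximum Mean Discrepancy on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equal-weight integration rules are often computed by moving particles to decrease a maximum mean discrepancy (MMD). This energy is not displacement convex, and descent methods are only guaranteed to approach stationary points. We prove that for the Gaussian kernel $k$ on the real line there are no spurious local minima, whatever the target: a probability measure concentrated on second-order stationary points of its own potential equals the target. This follows from a maximum principle. For every finite signed measure $\nu$, the supremum of $k*\nu$ is at most $\sqrt2\,k(0)$ times the positive mass of $\nu$ that does not lie at such points. The proof uses positive Pfaffians. For a target supported in $[-D,D]$, every local minimizer among rules with $N$ equal weights has MMD at most $C(D^2+\log N)^{7/4}/N$, which is optimal up to the logarithm. If the target has a density bounded above and below on an interval, every local minimizer has MMD at most $C\exp(-cN^{1/3})$. On an interval, gradient descent in an angular variable attains this accuracy from every configuration of distinct points. We also show that the Wasserstein trust-region method, started from a measure without atoms, can converge only to the target.
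\end{abstract}

\section{Introduction}
\label{sec:intro}

A probability measure $\mu$ can be approximated by minimizing a kernel distance to it. We consider the energy
\[
 \Fcal(\rho)=\frac12\MMD^2(\rho,\mu)=\frac12\iint k(x-y)\,d(\rho-\mu)(x)\,d(\rho-\mu)(y),
 \qquad k(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}},
\]
on probability measures $\rho$ on $\R$. Other bandwidths reduce to this one by scaling. The energy is convex under mixing of measures. Particle methods, however, transport mass and leave the weights fixed, and $\Fcal$ is not convex along such motions. This paper shows that its local minimizers are nevertheless accurate.

Numerical integration is the first motivation. Wan, Gao, Duan, and Sun \cite{WGDS} introduce a Wasserstein trust-region (WTR) method and prove that its gradient norms tend to zero. In two-dimensional experiments with mixtures of Gaussian kernels, four local solvers produce equal-weight rules of the same high accuracy. A small gradient does not explain this, since placing all particles at one critical point of $k*\mu$ gives a stationary configuration. Chen et al.\ \cite{Chen} ask why point sets that are only local minima of the MMD integrate so well. Their super-convergence theorem for stationary points takes as a hypothesis that the MMD tends to zero.

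The second motivation is the MMD gradient flow of Arbel et al.\ \cite{Arbel}. It is used to transport a measure onto a target, and a local minimum other than the target would obstruct this. The convergence results in \cite{Arbel} avoid the question by imposing conditions along the trajectory.

Several related results are known. Error bounds for global minimizers are given in \cite{BSSW,Xu}; for smooth kernels and light-tailed targets they have order $1/N$ up to logarithms \cite{Xu}. Sloan and Womersley \cite{SloanWomersley} show that stationary points of a polynomial energy on the sphere are global minimizers if their mesh norm is small. Lin and Rigollet \cite{LinRigollet} prove global convergence of the flow to the uniform measure on a closed manifold, for kernels that commute with the Laplacian. Chizat et al.\ \cite{CCCF} treat positive targets on the torus, globally for the Coulomb kernel and locally for smoother Sobolev kernels. On the line, the kernel $-|x|$ gives a displacement convex energy \cite{Duong}.

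The closest work is that of Logarajah, Knoblauch, and Sharrock \cite{LKS}. For the Gaussian kernel on the line and a compactly supported target, they prove that all local minima have small MMD when there are enough particles and the weights are optimized together with the positions. Free weights allow mass to pass between distant particles. The methods of \cite{Arbel,Chen,WGDS} keep the weights fixed, and this is the case treated here.

The main difficulty is that optimality in the positions controls only the first two derivatives of the potential $f=k*(\rho-\mu)$ at the particles. It gives no equation for the values of $f$. For the Coulomb kernel the second derivative determines the local excess of mass, but a Gaussian potential satisfies no such local equation. We use instead that $k'(x-y)$ is antisymmetric. Its minors are then governed by Pfaffians, and a formula of de Bruijn \cite{deBruijn}, combined with total positivity \cite{Karlin}, fixes their signs. The same Pfaffian occurs in the work of Tribe and Zaboronski on real Ginibre matrices \cite{TZ}. We use it to build test functions with prescribed zeros, in the manner of the classical Markov--Stieltjes inequalities.

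The main contributions are the following.
\begin{itemize}[leftmargin=1.6em]
\item \textbf{A maximum principle and global optimality.}
The positive part of a Gaussian potential is controlled by the positive mass at points where $f'\ne0$ or $f''<0$ (Theorem~\ref{thm:max}). Consequently the target is the only measure that satisfies the second-order optimality conditions (Theorem~\ref{thm:global}). No assumption is made on the target.

\item \textbf{Error bounds for every local minimizer.}
For compactly supported targets, every locally optimal rule with $N$ equal weights has error $O((\log N)^{7/4}/N)$ (Theorem~\ref{thm:general}). For a density bounded above and below on an interval, the error is $O(\exp(-cN^{1/3}))$ (Theorem~\ref{thm:spectral}).

\item \textbf{Global guarantees for descent methods.}
Gradient descent on an interval converges from every configuration of distinct points, and the error of its limit tends to zero as $N\to\infty$ (Theorem~\ref{thm:gd}). The unmodified WTR method, started without atoms, converges to the target whenever its trajectories converge (Theorem~\ref{thm:wtr}).
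\end{itemize}
All results concern one dimension and a single Gaussian kernel.

Section~\ref{sec:setting} states the optimality conditions and the two methods. Section~\ref{sec:max} proves the maximum principle. Section~\ref{sec:rules} derives the error bounds, Section~\ref{sec:descent} applies them to the methods, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:sites} locates and counts the particle positions, and Appendix~\ref{app:exp} records three known inequalities for exponential sums.

\section{Optimality conditions and descent methods}
\label{sec:setting}

\subsection{Problem}

Let $I$ be either $\R$ or a compact interval $[a,b]$ with $a<b$, and let $\mu$ be a probability measure on $I$. We minimize $\Fcal$ over probability measures on $I$, or over empirical measures
\[
 \rho_X=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad X=(x_1,\dots,x_N)\in I^N,\quad N\ge2 .
\]
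We write $\Fcal_N(X)=\Fcal(\rho_X)$. Particles may coincide, and the distinct values among the $x_i$ are called \emph{sites}.

\subsection{Preliminaries}

Let $\phi(x)=\pi^{-1/2}e^{-x^2}$, so that $k=\phi*\phi$. For a finite signed measure $\nu$, with positive part $\nu^+$, put
\[
 f=k*\nu,\qquad w=\phi*\nu .
\]
Both functions are entire, tend to zero at $\pm\infty$, and have integral $\nu(\R)$. They vanish identically only if $\nu=0$. For $\nu=\rho-\mu$ we have $\MMD(\rho,\mu)=\|w\|_{L^2}<1$, and $f'$ is the Wasserstein gradient of $\Fcal$ at $\rho$.

\begin{definition}[Stability]
A point $x\in I$ is \emph{stable} for $\nu$ if one of the following holds:
\begin{itemize}[leftmargin=1.6em,itemsep=0pt]
\item $x$ is interior to $I$, $f'(x)=0$, and $f''(x)\ge0$;
\item $I=[a,b]$, $x=a$, and $f'(a)\ge0$;
\item $I=[a,b]$, $x=b$, and $f'(b)\le0$.
\end{itemize}
A probability measure $\rho$ on $I$ is \emph{stable} if $\rho$-almost every point is stable for $\rho-\mu$. A configuration $X$ is \emph{pair-stable} if, for $\nu=\rho_X-\mu$, we have $f'=0$ at every site interior to $I$, and every site carrying at least two particles is stable.
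\end{definition}

These are standard necessary conditions; see \cite{Balague,FellnerRaoul}. Moving a mass $\eta$ from near $x\in\supp\rho$ to $x'$ changes $\Fcal$ by approximately $\eta(f(x')-f(x))$ to first order in $\eta$. Hence a local minimizer of $\Fcal$ for the $\infty$-Wasserstein distance is supported on local minima of $f$ in $I$, and is stable. For particles, $\partial_{x_i}\Fcal_N=f'(x_i)/N$. If $x_i=x_j$, the second derivative of $\Fcal_N$ in the direction $e_i-e_j$ is $2f''(x_i)/N$. Hence every local minimizer of $\Fcal_N$ on $I^N$ is pair-stable. So is every critical point with a positive semidefinite Hessian.

\subsection{Two descent methods}
\label{sec:methods}

For $I=[a,b]$, write $x(\theta)=\frac{a+b}2+\frac{b-a}2\sin\theta$ with $|\theta|\le\pi/2$. \emph{Angular gradient descent} with step $\gamma>0$ updates all particles $x_i=x(\theta_i)$ simultaneously by
\begin{equation}\label{eq:gd}
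 \theta_i\longleftarrow\theta_i-\gamma\,(f\circ x)'(\theta_i),\qquad f=k*(\rho_X-\mu).
\end{equation}

For $I=\R$, the energy $\Fcal$ is, up to a constant, a potential--interaction energy in the class of \cite{WGDS}, with potential $-k*\mu$ and interaction $k$. Its second variation is given by the operator
\begin{equation}\label{eq:B}
 (\mathsf B_\rho s)(x)=f''(x)s(x)-\int k''(x-y)s(y)\,d\rho(y).
\end{equation}
The WTR method \cite[Section~2.3]{WGDS} computes a trial field $s$ by at most $J$ steps of truncated conjugate gradients for $\mathsf B_\rho s=-f'$, where $J$ is fixed. It then either moves to $(\id+s)_\#\rho$ or keeps $\rho$. From any initial measure with finite second moment, the gradient norms $\|f'\|_{L^2(\rho)}$ tend to zero \cite[Section~3.3]{WGDS}.

\section{The maximum principle}
\label{sec:max}

This section constructs test functions that vanish at prescribed nodes and whose integrals against $\nu$ involve only derivatives of $f$ at those nodes and one further value. We first determine the signs in this construction. We then prove a bound that is independent of the nodes, and deduce the maximum principle and global optimality.

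\subsection{Preparatory identities}

For Schwartz functions put $\Omega(g,h)=\int gh'=-\Omega(h,g)$. With $\phi_t(y)=\phi(y-t)$,
\begin{equation}\label{eq:omega}
 \Omega(\phi_x,\phi_t)=k'(x-t),\qquad \Omega(\phi_x,\partial_t\phi_t)=-k''(x-t).
\end{equation}
For lists of even and odd length, respectively, define
\begin{align*}
 [g_1,\dots,g_{2m}]&=\Pf\bigl(\Omega(g_i,g_j)\bigr)_{i,j},\\
 [g_1,\dots,g_{2m+1};y]&=\sum_i(-1)^{i-1}g_i(y)\,[g_1,\dots,\widehat{g_i},\dots,g_{2m+1}],
\end{align*}
where a hat marks an omitted entry and the empty bracket is $1$. The second bracket is the Pfaffian of $(\Omega(g_i,g_j))$ bordered by the last column $(g_i(y))_i$. Both brackets are alternating in the $g_i$. Expansion along the last column gives
\begin{equation}\label{eq:contract}
 \Omega\bigl([g_1,\dots,g_{2m+1};\,\cdot\,],h\bigr)=[g_1,\dots,g_{2m+1},h].
\end{equation}

A \emph{node list} is a sequence $T=(t_1\le\dots\le t_n)$ in which each value $t$ has multiplicity $m_t\in\{1,2\}$. Its associated functions are $\psi_i=\partial_t\phi_t|_{t=t_i}$ if $t_i=t_{i-1}$, and $\psi_i=\phi_{t_i}$ otherwise.

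\begin{lemma}[Positivity of the brackets]\label{lem:positive}
For every node list, $[\psi_1,\dots,\psi_n]>0$ if $n$ is even, and $[\psi_1,\dots,\psi_n;y]>0$ for all $y$ if $n$ is odd.
\end{lemma}

\begin{proof}
Let $\psi=(\psi_1,\dots,\psi_n)^\top$. Then $\frac12\int\psi\wedge\psi'=\sum_{i<j}\Omega(\psi_i,\psi_j)\,e_i\wedge e_j$. For $n=2m$, the $m$th exterior power of this identity is de Bruijn's formula \cite{deBruijn},
\[
 [\psi_1,\dots,\psi_n]=\frac1{2^mm!}\int_{\R^m}\det\bigl(\psi(y_1),\psi'(y_1),\dots,\psi(y_m),\psi'(y_m)\bigr)\,dy_1\cdots dy_m .
\]
For $n=2m+1$, the bracket $[\psi_1,\dots,\psi_n;y]$ is the same integral with an additional first column $\psi(y)$, as one sees by expanding along that column.

The Gaussian kernel is extended totally positive \cite[Chapter~3]{Karlin}. That is, $\det(\phi(\eta_j-t_i))>0$ for nondecreasing sequences $(t_i)$ and $(\eta_j)$, when repeated rows and columns are replaced by successive derivatives. In our integrands, sorting the column points only moves pairs of columns past other columns, which is an even permutation. The integrands are therefore positive almost everywhere.
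\end{proof}

For a node list $T$, let $\sigma(x)=(-1)^{\#\{i:\,t_i\le x\}}$.

\begin{proposition}[Test functions]\label{prop:test}
Let $T$ be a node list and $y\in\R$. Put $u_y(x)=[\phi_x,\psi_1,\dots,\psi_n;y]$ if $n$ is even, and $u_y(x)=[\phi_x,\psi_1,\dots,\psi_n]$ if $n$ is odd. Then $u_y=0$ at the nodes and $\sigma u_y>0$ elsewhere. For every finite signed measure $\nu$,
\begin{equation}\label{eq:identity}
 \int u_y\,d\nu=c_*w(y)+\sum_{t}\sigma(t)c_t\,f^{(m_t)}(t)+\sum_{t:\,m_t=2}c_t'\,f'(t).
\end{equation}
The sums run over distinct nodes, the coefficients do not depend on $\nu$, and every $c_t$ is positive. Moreover, $c_*=[\psi_1,\dots,\psi_n]>0$ for even $n$, and $c_*=0$ for odd $n$.
\end{proposition}

\begin{proof}
At a node the bracket has a repeated entry and vanishes. At any other $x$, moving $\phi_x$ to its place in the ordered list produces the sign $\sigma(x)$, and Lemma~\ref{lem:positive} applies.

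Let $L_i$ be the bracket obtained from $u_y(x)$ by deleting $\phi_x$ and $\psi_i$. Expansion of the Pfaffian along its first row gives
\begin{equation}\label{eq:expansion}
 u_y(x)=c_*\phi(y-x)+\sum_{i=1}^n(-1)^{i-1}L_i\,\Omega(\phi_x,\psi_i).
\end{equation}
By \eqref{eq:omega}, the $\nu$-integral of $\Omega(\phi_x,\psi_i)$ is $-f''(t_i)$ if $t_i=t_{i-1}$, and $-f'(t_i)$ otherwise. Let $i$ be the last index with $t_i=t$. The coefficient of $f^{(m_t)}(t)$ is then $(-1)^iL_i=\sigma(t)L_i$. Deleting this $\psi_i$ leaves the functions of a node list, so $L_i>0$.
\end{proof}

We will use the following form when the two measures have equal mass.

\begin{corollary}[Comparison inequality]\label{cor:compare}
Let $\nu=\rho-\mu$, let $f(z)=0$, and let $\varsigma\in\{\pm1\}$. Suppose that $f'(t)=0$ at every double node of $T$ and that $\varsigma\sigma(t)f^{(m_t)}(t)\ge0$ at every node. Then there is a function
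\begin{equation}\label{eq:v}
 v(x)=e^{-x^2/2}\Bigl(\alpha e^{zx}+\sum_tP_t(x)e^{tx}\Bigr),
\end{equation}
with polynomials $P_t$ of degree at most two and with $\alpha=0$ for odd $n$, such that $v=0$ at the nodes, $\varsigma\sigma v>0$ elsewhere, and
\[
 \int v\,d\mu\le\int v\,d\rho .
\]
Equality forces $f^{(m_t)}(t)=0$ at every node.
\end{corollary}

\begin{proof}
Take $v=\varsigma\int\phi(z-y)u_y\,dy$. Its form follows from \eqref{eq:omega} and \eqref{eq:expansion}. Averaging \eqref{eq:identity} in the same way replaces $w(y)$ by $f(z)=0$, and the remaining terms are nonnegative after multiplication by $\varsigma$.
\end{proof}

\subsection{A bound independent of the nodes}

\begin{proposition}[Uniform bound]\label{prop:uniform}
For every finite set $S\subset\R$ there is a continuous function $(x,y)\mapsto g_x(y)\ge0$ with the following properties.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2em,itemsep=0pt]
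\item $g_x=0$ for $x\in S$.
\item If $f'=0$ and $f''\ge0$ on $S$, then $w(y)\le\int g_x(y)\,d\nu(x)$ for all $y$.
\item $(\phi*g_x)(z)\le\phi(0)$ for all $x$ and $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T$ contain each point of $S$ twice, so that $\sigma\equiv1$, and put $g_x(y)=u_y(x)/c_*$. Proposition~\ref{prop:test} gives nonnegativity, (1), and (2). Since $k'$ and $k''$ have integral zero, \eqref{eq:expansion} also gives
\begin{equation}\label{eq:mass}
 \int g_x(y)\,dx=1\qquad\text{for every }y .
\end{equation}

For (3), define $A(x,z)=\Omega(g_x,\phi_z)=-\partial_z(\phi*g_x)(z)$. By \eqref{eq:contract},
\[
 A(x,z)=[\phi_x,\psi_1,\dots,\psi_n,\phi_z]/c_* .
\]
Thus $A$ is antisymmetric. All nodes are double, so Lemma~\ref{lem:positive} gives $A(x,z)\ge0$ for $x\le z$. The function $\phi*g_x$ therefore increases up to $z=x$ and decreases afterwards. It tends to zero at $\pm\infty$, because $g_x$ is a linear combination of $\phi_x$ and the $\psi_i$. Using antisymmetry and then \eqref{eq:mass}, we obtain
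\[
 2\max_z(\phi*g_x)(z)=\int|A(x,z)|\,dz=\int|A(z,x)|\,dz
 \le\iint g_z(y)\,|\phi'(y-x)|\,dy\,dz=2\phi(0). \qedhere
\]
\end{proof}

\begin{theorem}[Maximum principle]\label{thm:max}
Let $\nu$ be a finite signed measure on $\R$ and $f=k*\nu$. Then
\[
 \sup_\R f\le\sqrt2\,k(0)\;\nu^+\bigl(\{x: f'(x)\ne0\text{ or }f''(x)<0\}\bigr).
\]
\end{theorem}

\begin{proof}
We may assume $\nu\ne0$. The set $Z=\{f'=0,\ f''\ge0\}$ is then at most countable. For finite $S\subset Z$, convolve the inequality in Proposition~\ref{prop:uniform}(2) with $\phi$. By (1) and (3),
\[
 f(z)\le\int(\phi*g_x)(z)\,d\nu(x)\le\phi(0)\,\nu^+(\R\setminus S).
\]
Let $S$ increase to $Z$, and note that $\phi(0)=\sqrt2\,k(0)$.
\end{proof}

The example $\nu=\delta_0$ shows that the constant is sharp up to the factor $\sqrt2$.

\subsection{Global optimality of stable measures}

\begin{theorem}[No spurious local minima]\label{thm:global}
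Let $I$ be $\R$ or a compact interval, and let $\mu$ be any probability measure on $I$. The only stable probability measure on $I$ is $\mu$.
\end{theorem}

\begin{proof}
Let $\rho$ be stable and $\nu=\rho-\mu$. If $I=\R$, then $\nu^+\le\rho$, and Theorem~\ref{thm:max} gives $f\le0$. Since $\int f=0$, we conclude that $\nu=0$.

Let $I=[a,b]$ and suppose $\nu\ne0$. Then $f'$ has finitely many zeros in $I$, so $\rho$ has finite support. Let $T$ contain each interior atom of $\rho$ twice and each atom at an endpoint once. The function $\sigma$ has a constant value $\varsigma$ on $[a,b)$, and $\sigma(b)=-\varsigma$ if $b$ is a node. Stability is therefore exactly the sign hypothesis of Corollary~\ref{cor:compare}. A zero of $f$ exists because $\int f=0$.

The resulting function $v$ vanishes on $\supp\rho$, is positive on the rest of $I$, and satisfies $\int v\,d\mu\le0$. Hence equality holds and $\mu$ is supported on the nodes. It follows that $w$ lies in $E=\operatorname{span}\{\psi_1,\dots,\psi_n\}$ and that $\Omega(w,\psi_i)=0$ for all $i$.

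If $n$ is even, $\Omega$ is nondegenerate on $E$ by Lemma~\ref{lem:positive}, so $w=0$. If $n$ is odd, then $[\psi_1,\dots,\psi_{n-1}]>0$ shows that the null space of $\Omega$ on $E$ is one-dimensional. By \eqref{eq:contract}, it is spanned by the positive function $[\psi_1,\dots,\psi_n;\,\cdot\,]$. Since $\int w=0$, again $w=0$. Both cases contradict $\nu\ne0$.
\end{proof}

\section{Equal-weight integration rules}
\label{sec:rules}

A pair-stable configuration can fail to be a stable measure, because a single particle may sit at an unstable site. This section shows that there are few sites unless the error is already very small. The unstable sites then carry little mass, and the inequalities of Section~\ref{sec:max} bound the error. Throughout, $\nu=\rho_X-\mu$, $\varepsilon=\MMD(\rho_X,\mu)$, and $K$ is the number of sites.

\subsection{Location and number of the sites}

Assume $\supp\mu\subset[-D,D]$ with $D\ge1$, and put
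\[
 L=C_0\sqrt{\log N},\qquad R=D+L+1,
\]
where $C_0$ is a sufficiently large absolute constant. The next lemma is proved in Appendix~\ref{app:sites}.

\begin{lemma}[Sites of a pair-stable configuration]\label{lem:sites}
Let $I=\R$ or $I\subset[-D,D]$, and let $X$ be pair-stable with $\varepsilon>0$. The following hold with absolute constants.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2em,itemsep=0pt]
\item At most two particles lie outside $[-R,R]$. If any does, then $\varepsilon\ge c/N$.
\item $K\le C(R^2+\log(1/\varepsilon))$.
\item If $\supp\nu\subset[-A,A]$, then $f$ has a zero $z$ with $|z|\le A+C\sqrt{\log(2/\varepsilon)}$.
\end{enumerate}
\end{lemma}

\subsection{Compactly supported targets}

\begin{theorem}[Error for arbitrary compactly supported targets]\label{thm:general}
Let $I=\R$ and $\supp\mu\subset[-D,D]$ with $D\ge1$. Every pair-stable configuration, and in particular every local minimizer of $\Fcal_N$, satisfies
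\[
 \MMD(\rho_X,\mu)\le C\,\frac{(D^2+\log N)^{7/4}}N
\]
with an absolute constant $C$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\ge1/N$, so that $K\le CR^2$. Apply Proposition~\ref{prop:uniform} to the set $S$ of stable sites. Each other site carries mass $1/N$, and hence
\[
 w(y)\le\frac1N\sum_{x\text{ unstable site}}g_x(y).
\]
Since $g_x\ge0$, part (3) of that proposition gives
\[
 \int_{-2R}^{2R}g_x\le C\int_{-2R-1}^{2R+1}\phi*g_x\le CR .
\]
Outside $[-2R,2R]$ we use $w^+\le\phi*\rho_X$ and Lemma~\ref{lem:sites}(1), which bound the integral of $w^+$ there by $2/N+e^{-R^2}$. As $\int w=0$, it follows that
\[
 \|w\|_{L^1}=2\|w^+\|_{L^1}\le CR^3/N .
\]
Finally, $|\widehat w(\xi)|\le\min\{\|w\|_{L^1},2e^{-\xi^2/4}\}$. Splitting Plancherel's integral at $|\xi|=R$ gives
\[
 \varepsilon^2\le CR\,\|w\|_{L^1}^2+Ce^{-R^2/2}\le CR^7/N^2 . \qedhere
\]
\end{proof}

\begin{remark}[The order $1/N$ is optimal]
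Let $\mu=\frac12(\delta_{-1}+\delta_1)$. If $h$ is a polynomial times $k$, then $\int h\,d\nu$ is a combination of derivatives of $\phi*w$ at $0$, so $|\int h\,d\nu|\le C_h\varepsilon$. Let $h_0=(x^2-1)^2k$, and let $h_1$ be the cubic polynomial times $k$ with $h_1(1)=1$ and $h_1(-1)=h_1'(\pm1)=0$. Then $|h_1-\mathbf 1_{[1/2,3/2]}|\le Ch_0$, which gives $|\rho_X([\frac12,\frac32])-\frac12|\le C\varepsilon$. For odd $N$, every configuration therefore has $\varepsilon\ge c/N$.
\end{remark}

\begin{remark}[Sampled targets]
Theorem~\ref{thm:general} applies to the empirical measure $\mu_M$ of $M$ independent samples from any law $\mu$, which is how targets are represented in \cite{WGDS}. The error with respect to $\mu$ exceeds the stated bound by at most $\MMD(\mu_M,\mu)$, whose mean square is at most $k(0)/M$. For sub-Gaussian $\mu$, one has $D^2=O(\log M)$ with high probability.
\end{remark}

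\subsection{Targets with a density}

If the target has a density bounded below, a few particles of mass $1/N$ cannot outweigh it against a test function of the form \eqref{eq:v}. Corollary~\ref{cor:compare} then forces the number of sites to be large.

\begin{theorem}[Root-exponential accuracy]\label{thm:spectral}
Let $\mu$ be supported on $[a,b]$, with a density there that is bounded above and below by positive constants. Let $I=[a,b]$ or $I=\R$. There are $c,C>0$, depending only on $\mu$, such that every pair-stable configuration, and in particular every local minimizer of $\Fcal_N$ on $I^N$, satisfies
\[
 \MMD(\rho_X,\mu)\le C\exp(-cN^{1/3}).
\]
\end{theorem}

\begin{proof}
Constants in this proof depend on $\mu$. We may assume that $N$ is large, so that $R\le\log N$. Put $\Lambda=\log(N/\varepsilon)$. Lemma~\ref{lem:sites} gives $K\le C\Lambda$, and it suffices to prove $N\le C\Lambda^3$.

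At most two particles lie outside $[-R,R]$. We can therefore choose $A\in\{\log N,3\log N,9\log N\}$ such that no particle satisfies $A<|x|\le3A$. Call a particle \emph{remote} if $|x|>3A$. The first step proves the bound when there is no remote particle. The other two steps show that remote particles do not occur.

\emph{No remote particle.} This case includes $I=[a,b]$. Let $T$ contain each stable site in $(a,b)$ twice. If $I=[a,b]$, add each stable site at an endpoint once. If $I=\R$, add each site outside $(a,b)$ once; $f'$ vanishes at these sites. Let $\varsigma$ be the value of $\sigma$ on $(a,b)$, and let $z$ be the zero from Lemma~\ref{lem:sites}(3).

Corollary~\ref{cor:compare} gives a function $v$ that is nonnegative on $[a,b]$ and not identically zero. It vanishes at all sites except the unstable ones in $[a,b]$, and each of those carries one particle. Hence
\begin{equation}\label{eq:key}
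 c\int_a^bv\le\int v\,d\mu\le\int v\,d\rho_X\le\frac KN\max_{[a,b]}v .
\end{equation}
By \eqref{eq:v}, $e^{x^2/2}v$ is an exponential sum with at most $3K+1$ exponents, counted with multiplicity, each of modulus at most $C\Lambda$. Inequality \eqref{eq:E1} gives $\max_{[a,b]}v\le C\Lambda^2\int_a^bv$. Thus $N\le C\Lambda^3$.

Suppose from now on that there is a remote particle. Then $I=\R$ and $\varepsilon\ge c/N$, so $K\le C\log N$. Put $\delta=N^{-1/2}$ and $I_\delta=[a+\delta,b-\delta]$.

\emph{No site in $(a,b)\setminus I_\delta$.} Choose $T$ as in the first step, including the remote sites, and let $z$ be any zero of $f$. Now \eqref{eq:key} holds with the maximum taken over $I_\delta$. Inequality \eqref{eq:E2}, which places no restriction on the exponents, gives $N\le CK^2/\delta$. This is false for large $N$.

\emph{A site in $(a,b)\setminus I_\delta$.} After a reflection, we may let $x_*$ be the smallest site in $(b-\delta,b)$. Let $T$ contain each stable site in $I_\delta$ twice, and each site in $[-A,A]\setminus I_\delta$ other than $x_*$ once. Give $x_*$ multiplicity $1$ or $2$ if it is stable, and $0$ or $1$ if it is not, choosing so that $T$ has odd length.

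Let $\varsigma$ be the value of $\sigma$ on $I_\delta$. No node lies between $I_\delta$ and $x_*$, so $\sigma=\varsigma$ at every double node. Also $f'=0$ at every node. Corollary~\ref{cor:compare} therefore gives a function $v$ with $v\ge0$ on $I_\delta$ and $\alpha=0$ in \eqref{eq:v}. It has at most $3K$ exponents, all in $[-A,A]$. Put $M=\max_{[a,b]}|v|>0$. At a remote particle $x$, inequality \eqref{eq:E3} gives
\[
 |v(x)|\le CM\exp\bigl(-x^2/2+(|x|+D)A+3K\log(C|x|)\bigr)\le M
\]
for large $N$, because $|x|>3A\ge3\log N$. The sites at which $v\ne0$ are the remote ones and some unstable sites in $[a,b]$. Hence $\int v\,d\rho_X\le(K+2)M/N$. On the other hand, the bounds on the density and \eqref{eq:E1} give
\[
 \int v\,d\mu\ge c\int_a^b|v|-C\delta M\ge\Bigl(\frac{c'}{(\log N)^2}-C\delta\Bigr)M .
\]
For large $N$ this contradicts $\int v\,d\mu\le\int v\,d\rho_X$.
\end{proof}

\section{Convergence of descent methods}
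\label{sec:descent}

On the line, two distinct particles near a strict local maximum of $f$ move apart. As a result, the methods of Section~\ref{sec:methods} have pair-stable limits without noise or additional negative-curvature steps.

\subsection{Gradient descent on an interval}

\begin{theorem}[Global convergence on an interval]\label{thm:gd}
Let $I=[a,b]$ and let $\mu$ be any probability measure on $I$. There are $\gamma_0>0$, depending only on $b-a$, and a sequence $\varepsilon_N\to0$, depending only on $I$ and $\mu$, with the following property. For $0<\gamma\le\gamma_0$ and every initial configuration of $N$ distinct points, the iteration \eqref{eq:gd} converges to a configuration $X$ with $\MMD(\rho_X,\mu)\le\varepsilon_N$. If $\mu$ has a density on $I$ bounded above and below by positive constants, one can take $\varepsilon_N=C\exp(-cN^{1/3})$.
\end{theorem}

\begin{proof}
We show that the iterates converge, that their limit is pair-stable, and that pair-stable configurations have uniformly small error.

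\emph{Convergence.} Write $h=f\circ x$. The iteration is Euclidean gradient descent for the analytic function $N\Fcal_N(x(\theta_1),\dots,x(\theta_N))$, whose Hessian has entries
\[
 h''(\theta_i)\delta_{ij}-N^{-1}x'(\theta_i)x'(\theta_j)k''(x_i-x_j).
\]
Its operator norm and $\|h''\|_\infty$ are bounded by a constant $C_1$ depending only on $b-a$. Let $\gamma_0=1/(2C_1)$. The map $\theta\mapsto\theta-\gamma h'(\theta)$ is then strictly increasing and fixes $\pm\pi/2$. The angles thus remain distinct and bounded. Each step decreases the objective by at least half the product of the gradient norm and the step length. For an analytic objective, bounded iterates with this property converge \cite[Theorem~3.2]{AMA}. The limit is a critical point because the step size is fixed.

\emph{Pair-stability.} Suppose two angles converge to the same $\bar\theta$, and that $h''(\bar\theta)<0$ for the limiting $h$. Then every sufficiently late step increases their positive distance, which is impossible. Hence $h''(\bar\theta)\ge0$. At an interior site, $h'=0$ means $f'=0$, and then $h''$ has the sign of $f''$. At $a$ and $b$, the value of $h''$ is a positive multiple of $f'(a)$ and $-f'(b)$, respectively. The limit is therefore pair-stable.

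\emph{Error of the limit.} The last assertion is Theorem~\ref{thm:spectral}. For general $\mu$, suppose there are pair-stable configurations with $N\to\infty$ and $\varepsilon\ge\varepsilon_0>0$. Along a subsequence, their empirical measures converge weakly to some $\bar\rho\ne\mu$. The corresponding functions $f'$ converge locally uniformly in $\mathbb C$ to a nonzero entire function. By Hurwitz's theorem, the number of sites is bounded, so the mass at unstable sites tends to zero. Every point of $\supp\bar\rho$ is then a limit of stable sites, and is itself stable. This contradicts Theorem~\ref{thm:global}.
\end{proof}

The update \eqref{eq:gd} also acts on arbitrary probability measures on $I$, by pushforward.

\begin{corollary}[Generic initial measures]
Let $I=[a,b]$ and $0<\gamma\le\gamma_0$. For every target $\mu$ on $I$, the initial measures from which \eqref{eq:gd} converges weakly to $\mu$ form a dense $G_\delta$ set in the weak topology.
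\end{corollary}

\begin{proof}
The update is weakly continuous. It does not increase $\Fcal$ on empirical measures, and hence on any measure. The set of initial measures for which some iterate has $\Fcal<1/m$ is open. By Theorem~\ref{thm:gd}, it contains all empirical measures with sufficiently many distinct points, so it is dense. The intersection of these sets over $m$ is the set in question, and Baire's theorem applies.
\end{proof}

\subsection{The Wasserstein trust-region method}

Let $I=\R$, and write the WTR iterates as $\rho_j=(\Phi_j)_\#\rho_0$, where $\Phi_0=\id$ and $\Phi_{j+1}=(\id+s_j)\circ\Phi_j$. Here $s_j=0$ after a rejection or after termination. The next theorem assumes convergence and identifies the limit, as does the theorem of Chizat and Bach \cite{ChizatBach} for particles with variable weights.

\begin{theorem}[Limits of the trust-region method]\label{thm:wtr}
Let $\mu$ be any probability measure on $\R$, and let $\rho_0$ have finite second moment. Suppose that $\Phi_j(x)$ converges in $\R$ for $\rho_0$-almost every $x$.
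\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2em,itemsep=0pt]
\item If $\rho_0$ has no atoms, then $\rho_j$ converges weakly to $\mu$.
\item If $\rho_0$ is an empirical measure and its $N$ particles are distinct at every iterate, then the limit is pair-stable. Theorems~\ref{thm:general} and~\ref{thm:spectral} apply to it under their hypotheses on $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
The measures $\rho_j$ converge weakly to a probability measure $\bar\rho$. Their potentials $f_j$ converge locally uniformly, with all derivatives, to $\bar f=k*(\bar\rho-\mu)$. Since $G_j=\|f_j'\|_{L^2(\rho_j)}\to0$, we have $\bar f'=0$ on $\supp\bar\rho$.

\emph{Form of a step.} Fix $j$ and write $B=\mathsf B_{\rho_j}$. The conjugate-gradient residuals and search directions are $P_l(B)f_j'$ and $-Q_l(B)f_j'$, where $P_0=Q_0=1$ and
\[
 P_{l+1}(\lambda)=P_l(\lambda)-\alpha_l\lambda Q_l(\lambda),\qquad Q_{l+1}=P_{l+1}+\beta_{l+1}Q_l,
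\]
with $\alpha_l,\beta_{l+1}>0$ \cite[Appendix~B]{WGDS}. By induction, $P_l(-\lambda)$ and $Q_l(-\lambda)$ have nonnegative coefficients. At each possible exit of the subsolver, the step is a nonnegative combination of the search directions. Therefore
\[
 s_j=-\sum_{m<J}c_{j,m}(-B)^mf_j',\qquad c_{j,m}\ge0 .
\]
By \eqref{eq:B}, this defines a bounded real-analytic function on $\R$.

\emph{Expansion near a local maximum.} The norm of $B$ on $L^2(\rho_j)$ is bounded independently of $j$. Induction on $m$ in \eqref{eq:B} gives $(-B)^mf_j'=(-f_j'')^mf_j'+r_{j,m}$ with $\|r_{j,m}\|_{C^1}\le C_mG_j$. Hence
\[
 s_j'(x)=\sum_{m<J}c_{j,m}\Bigl[(-f_j''(x))^{m+1}+O\bigl(|f_j'(x)|+G_j\bigr)\Bigr],
\]
with implied constants depending only on $J$. If $\bar f'(\bar x)=0$ and $\bar f''(\bar x)<0$, then $s_j'\ge0$ on a fixed neighborhood of $\bar x$ for all large $j$. The distance between two trajectories that converge to $\bar x$ is eventually nondecreasing, so they must coincide after finitely many steps. This proves (2).

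\emph{Initial measures without atoms.} Each $\Phi_j$ is analytic and nonconstant, so its fibers are at most countable. By the previous step, at most countably many trajectories converge to any such $\bar x$, and $\bar\rho(\{\bar x\})=0$. If $\bar\rho\ne\mu$, then $\bar f'$ has at most countably many zeros, so $\bar\rho$ is stable. This contradicts Theorem~\ref{thm:global}.
\end{proof}

\section{Conclusions and future directions}
\label{sec:conclusion}

We have shown that, on the line, second-order optimality in the particle positions implies global optimality for the Gaussian MMD, for every target. The reason is a maximum principle in which positive mass at local minima of the potential plays no role. For $N$ equal weights, all local minimizers have error $O((\log N)^{7/4}/N)$ when the target is compactly supported, and root-exponentially small error when it has a density bounded above and below on an interval. These conclusions carry over to the limits of gradient descent and of the Wasserstein trust-region method, under the hypotheses of Section~\ref{sec:descent}.

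Several problems are left open. The proofs use the order of the line, so they do not cover higher dimensions, even for radial targets. They also do not cover mixtures of Gaussian kernels, which need not be totally positive. The exponent $1/3$ in Theorem~\ref{thm:spectral} is probably not optimal, since \eqref{eq:key} allows every site to be unstable and to lie at a maximum of $v$. On the whole line, we have not proved that trajectories converge, and Theorem~\ref{thm:wtr} assumes this. Finally, the results describe limits and do not bound the number of iterations needed to reach a given MMD.

\appendix

\section{Location and number of the sites}
\label{app:sites}

This appendix proves Lemma~\ref{lem:sites}. Counting support points by Jensen's formula is a known device for Gaussian mixtures; see, for example, \cite{PolyanskiyWu}.

\begin{proof}[Proof of Lemma~\ref{lem:sites}]
\emph{Part (1).} Only $I=\R$ needs proof, and by symmetry we consider particles to the right of $R$. Let $\beta(r)=-k'(r)=rk(r)$. This function is odd, decreases on $[1,\infty)$, and satisfies $\beta(r)\ge k(1)r$ on $[0,1]$.

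Let $s<t$ be consecutive sites with $r:=t-D\ge L$. Sum the equations $f'(x_i)=0$ over the particles with $x_i\ge t$. Their mutual forces cancel, leaving
\[
 \frac1N\sum_{x_i\ge t}\ \sum_{x_j\le s}\beta(x_i-x_j)=\sum_{x_i\ge t}\int\beta(x_i-y)\,d\mu(y)\le N\beta(r).
\]
Thus $\beta(t-s)\le N^2\beta(r)$. For large $C_0$ we have
\[
 N^2\beta(r)\le\frac{k(1)}{2N},\qquad \beta(r-L/2)\ge\tfrac12e^{3L^2/8}\beta(r)>N^2\beta(r).
\]
Consequently, either $t-s\le1/(2N)$ or $s<D+L/2$.

Suppose the largest site $x$ exceeds $R$, and apply this alternative to successive sites from the right. We find a group of $m\ge1$ particles in $[x-\frac12,x]$, while all other particles lie below $D+L/2$. On $[x-\frac12,x]$,
\[
 f''\le-\frac{3m}{4N}k(1/2)+2\sup_{r\ge L/2}|k''(r)|<0 .
\]
This interval therefore contains only one critical point of $f$, and that point is unstable. Pair-stability gives $m=1$. Moreover,
\[
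 \frac{k(0)}{2N}\le\frac{k(0)}N-k(L)\le f(x)\le\|\phi\|_{L^2}\,\varepsilon .
\]

\emph{Part (2).} Choose $A\in\{R,3R,9R\}$ such that no particle satisfies $A<|x|\le3A$, and put $M=\max_{[-2A,2A]}|f'|$. If all particles lie in $[-A,A]$, then
\[
 \varepsilon^2=\int\bigl(f-f(0)\bigr)\,d\nu\le2AM .
\]
Otherwise $\nu([-A,A])\le-1/N$, and $\supp\nu$ has distance at least $A$ from $\pm2A$. Hence
\[
 \int_{-2A}^{2A}f\le-\frac1N+Ce^{-A^2/2},\qquad |f(2A)|\le Ce^{-A^2/2},
\]
and $M\ge c/(NA^2)$ for large $C_0$. In both cases $\log(1/M)\le C(R^2+\log(1/\varepsilon))$.

The entire function $f'$ satisfies $|f'(x+iy)|\le C(1+|y|)e^{y^2/2}$. Apply Jensen's formula on the disk of radius $8A$ centered at a point where $M$ is attained. It shows that $f'$ has at most $C(A^2+\log(1/M))$ zeros in $[-2A,2A]$. All but at most two sites are among these zeros.

\emph{Part (3).} Since $|\widehat\nu|\le2$ and $|\widehat f(\xi)|\le\min\{\|f\|_{L^1},2e^{-\xi^2/2}\}$, we have
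\[
 \varepsilon^2=\frac1{2\pi}\int\widehat f\,\overline{\widehat\nu}\le C\|f\|_{L^1}^{1/2}.
\]
If $f$ has no zero in $[-A-r,A+r]$, then $\int f=0$ implies
\[
 \|f\|_{L^1}\le2\int_{|z|>A+r}|f|\le Ce^{-r^2/2}.
\]
Thus $r^2\le C\log(2/\varepsilon)$.
\end{proof}

\section{Inequalities for exponential sums}
\label{app:exp}

Let $g(x)=\sum_{j=1}^na_je^{\lambda_jx}$ have real coefficients and real exponents, and let $a<b$. Erd\'elyi \cite{Erdelyi} proved that
\begin{equation}\label{eq:E1}
 \max_{[a,b]}|g|\le C(a,b)\Bigl(n^2+\sum_j|\lambda_j|\Bigr)\int_a^b|g| .
\end{equation}
Borwein and Erd\'elyi \cite{BorweinErdelyi} proved that, for $0<\delta<(b-a)/2$,
\begin{equation}\label{eq:E2}
 \max_{[a+\delta,b-\delta]}|g|\le\frac{Cn}\delta\int_a^b|g| .
\end{equation}
By the Tur\'an--Nazarov inequality \cite{Nazarov}, every compact interval $H\supset[a,b]$, of length $|H|$, satisfies
\begin{equation}\label{eq:E3}
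 \max_H|g|\le e^{|H|\max_j|\lambda_j|}\Bigl(\frac{C|H|}{b-a}\Bigr)^{n-1}\max_{[a,b]}|g| .
\end{equation}
The constants do not depend on the spacing of the exponents. Letting exponents coalesce extends the three inequalities to sums with polynomial coefficients, where a polynomial of degree $p$ counts as $p+1$ equal exponents.

\end{document}
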